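# EXACT FDMA RELAXATIONS AND NEAR-LINEAR TONE ALLOCATION IN STRONGLY CHORDAL FADING NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Ribeiro and Giannakis showed that optimal frequency-division multiple access (FDMA) under fading can be relaxed without loss when its frequency separation matrix is totally unimodular. We ask which networks have this property, and what can replace the matrix when they do not. The property holds only for disjoint unions of stars. However, every *strongly chordal* network has a different exact relaxation, with m equations and at most 3m nonnegative variables per tone and fading state, where m counts terminals and links. Exactness assumes atomless fading, and the relaxation is convex for concave rate functions. On these networks each tone can be allocated optimally in O(m log² m) arithmetic operations, after a randomized preprocessing of the same expected cost. The same bound holds for maximum-weight induced matching in chordal bipartite graphs with m edges, where the best published bound known to us is O(m⁴).

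***Index Terms***— Wireless networking, link scheduling, induced matching, extended formulations

## 1. INTRODUCTION

The FDMA networking problem of [1] jointly selects rates, routes, powers and tones. Under continuous fading it has no duality gap and separates into layers. One combinatorial problem survives the separation: in every fading state, each tone must be given to a best set of non-interfering links. The convex reformulation in [1] handles this problem by assuming that the matrix **A** of frequency separation constraints is totally unimodular. The networks that meet this assumption are not identified there.

A standard way to tighten a scheduling relaxation is to use all cliques of the link conflict graph [2]. These describe the schedules exactly when the graph joining transmitters to the receivers that hear them is *chordal bipartite*, i.e., has no chordless cycle longer than four. This follows from [3] and is used for interference management in [4]. There can be exponentially many maximal cliques, however.

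In the same setting, a best schedule is a maximum-weight induced matching. For a chordal bipartite graph with m edges, [3] reduces this problem to independent set in a weakly chordal graph with m vertices. That takes O(m⁴) time with weights [5] and O(m³) without [6]. Faster algorithms are known for subclasses, such as two-directional orthogonal ray graphs [7] and, in linear time, convex bipartite graphs [8].

This paper first observes that **A** is totally unimodular only for unions of stars. It then constructs a replacement for strongly chordal networks. These include trees and their powers, cliques joined at cut vertices, and terminals on a line with a common range. The idea is to represent a schedule as a *tiling* of the interference matrix. This yields an exact relaxation with linearly many variables and constraints (Theorems 1 and 2). Its dual can be solved greedily, which leads to an O(m log² m) algorithm, with randomized preprocessing, for all chordal bipartite graphs (Theorem 3). Finally, we show that a natural family of constraints extending the rows of **A** is exact if and only if the network is strongly chordal (Theorem 4).

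## 2. PROBLEM FORMULATION

Let $\mathcal G$ be an undirected graph on $J$ terminals. Write $n(j)$ for the neighborhood of $j$ and $n[j]:=n(j)\cup\{j\}$. Each edge gives two directed links, and $L$ is the number of links.

### 2.1. Frequency separation

Link $(k,l)$ *jams* a different link $(i,j)$ if $k\in n[j]$. Two links *conflict* if one jams the other. A *schedule* is a set of links without conflicts, and $\mathcal S\subseteq\{0,1\}^L$ is the set of indicator vectors of schedules.

Let $\mathrm{In}(j)$ and $\mathrm{Out}(j)$ be the links entering and leaving $j$, and write $\alpha(S):=\sum_{e\in S}\alpha_e$. The system $\mathbf A\boldsymbol\alpha\le\mathbf 1$ of [1, (7)–(9)] is

$$\alpha(\mathrm{In}(j))\le1,\qquad \alpha(\mathrm{In}(j)\cup\mathrm{Out}(k))\le1\quad\text{for all } j \text{ and } k\in n[j].\tag{1}$$

Its binary solutions are the members of $\mathcal S$. With tones $f\in\mathcal F$, flows $k$ and channel vector $\mathbf h$, the networking problem is

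$$\begin{aligned}P=\sup\ &\sum_{i,k}U_i^k(a_i^k)-\sum_iV_i(p_i)\\
&c_{ij}\le \mathrm E\Big[\sum_f\alpha_{ij}^f(\mathbf h)\,C\big(h_{ij}^fp_{ij}^f(\mathbf h)\big)\Big],\qquad p_i\ge \mathrm E\Big[\sum_{j,f}\alpha_{ij}^f(\mathbf h)\,p_{ij}^f(\mathbf h)\Big],\\
&a_i^k\le\sum_{j\in n(i)}(r_{ij}^k-r_{ji}^k),\qquad\sum_kr_{ij}^k\le c_{ij},\qquad\boldsymbol\alpha^f(\mathbf h)\in\mathcal S.\end{aligned}\tag{2}$$

Here $a$, $r$, $c$ and $p$ are admitted rates, routing rates, capacities and powers. They are nonnegative and obey box constraints, including $p_{ij}^f(\mathbf h)\le p_{\max}$. The flow constraint is omitted at the flow's destination.

Throughout, each $U_i^k$ is concave, each $V_i$ is convex, and policies are measurable. The function $C$ is nonnegative and nondecreasing with $\mathrm E[C(h_{ij}^fp_{\max})]<\infty$. The law of $\mathbf h$ has no atoms.

### 2.2. Exact relaxations

For a polytope $\Pi$ with $\mathcal S\subseteq\Pi\subseteq[0,1]^L$, let $P(\Pi)$ be the value of (2) with $\Pi$ in place of $\mathcal S$. Call $\Pi$ *exact* if $P(\Pi)=P$ for every instance on $\mathcal G$. For a set of links $S$, let $\sigma(S)$ be the size of a largest schedule contained in $S$.

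**Lemma 1** *(i) The convex hull of $\mathcal S$ is exact. (ii) If $\alpha(S)>\sigma(S)$ for some $\boldsymbol\alpha\in\Pi$ and some $S$, then $\Pi$ is not exact.*

*Proof.* Part (i) is the Lyapunov argument underlying [1], in the following form due to [9]. Let $\pi_1(\mathbf h),\dots,\pi_s(\mathbf h)$ be measurable probabilities and $G_1,\dots,G_s$ integrable vector functions. Then some measurable index $t(\mathbf h)$ satisfies $\mathrm E[G_{t(\mathbf h)}(\mathbf h)]=\mathrm E[\sum_t\pi_t(\mathbf h)G_t(\mathbf h)]$.

Take a relaxed feasible point and keep its powers. Let $t$ index the choices of one schedule per tone, and let $G_t$ list the resulting link rates and terminal powers. A fixed triangulation of the convex hull expresses the relaxed indicators through measurable $\pi_t$. The policy $t(\mathbf h)$ then preserves all expectations in (2).

For (ii), use one tone, $C(s)=\min(s,1)$, $p_{\max}=1$, $V_i=0$ and slack upper bounds otherwise. Let the gains be independent, uniform on $[1,2]$ for links in $S$ and on $[0,\epsilon]$ for the rest. For each $(i,j)\in S$, create a flow to $j$ that is admitted only at $i$ and has utility equal to its rate.

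Routing each flow over its own link gives $P(\Pi)\ge\alpha(S)$ and $P\ge\sigma(S)$. The total admitted rate never exceeds $\sum c_{ij}$. Hence

$$\sigma(S)\le P\le\sigma(S)+\epsilon L,\tag{3}$$

and a small $\epsilon$ gives $P<P(\Pi)$. ∎

We can now determine the reach of the hypothesis in [1].

**Proposition 1** *The following are equivalent: (a) every component of $\mathcal G$ with an edge is a star; (b) **A** is totally unimodular; (c) $\{\boldsymbol\alpha\ge\mathbf 0:\mathbf A\boldsymbol\alpha\le\mathbf 1\}$ is exact.*

*Proof.* In a star with center $c$, the sets in (1) belong to two laminar families. One consists of $\mathrm{In}(c)$, $\mathrm{Out}(c)$, their union and singletons. The other consists of the pairs of opposite links. The incidence matrix of a union of two laminar families is totally unimodular [10, Thm. 41.11], so (a) implies (b). Lemma 1(i) shows that (b) implies (c).

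If (a) fails, $\mathcal G$ contains a path $a,b,c,d$, or a triangle, which we write the same way with $d=a$. The links $S=\{(a,b),(b,c),(c,d)\}$ conflict pairwise. Their transmitters are distinct, and so are their receivers. Each set in (1) therefore contains at most two of them. Giving each the value $1/2$ satisfies (1) with $\alpha(S)=3/2>\sigma(S)$, so (c) fails. ∎

## 3. A TILING RELAXATION

A *sun* consists of a clique $u_1,\dots,u_r$, $r\ge3$, and independent vertices $v_1,\dots,v_r$, with $v_t$ adjacent exactly to $u_t$ and $u_{t+1}$ (indices mod $r$). A graph is *strongly chordal* if it has no induced sun and no chordless cycle of length at least four [11].

Identify a binary matrix with the set $E$ of positions of its ones, which we call *entries*. The matrix is *Γ-free* if, whenever $i'<i$ and $j'<j$,

$$(i',j'),\ (i',j),\ (i,j')\in E\quad\Longrightarrow\quad(i,j)\in E.\tag{4}$$

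Let $B$ be the bipartite graph with the rows and columns as vertices and the entries as edges. Let $m:=|E|$, and assume that no row or column is empty. The rows and columns can be ordered to satisfy (4) exactly when $B$ is chordal bipartite, and such an order can be found in $O(m\log m)$ time [12, 13].

The *interference matrix* of a network is $E=\{(i,j):i\in n[j]\}$. It has $m=J+L$ entries, namely the links and the diagonal. It admits a Γ-free order exactly when $\mathcal G$ is strongly chordal [11].

In any matrix, say that distinct entries $(i,j)$ and $(k,l)$ *conflict* if $(k,j)\in E$ or $(i,l)\in E$. Conflict-free sets are the induced matchings of $B$. For an interference matrix, the schedules are the conflict-free sets that avoid the diagonal. In this section and the next, $E$ is any Γ-free matrix.

### 3.1. Blocks and tiles

Let $B[i,j]$ be the subgraph induced by the rows up to $i$ and the columns up to $j$. For an entry $e=(i,j)$, the *block* $B(e)$ is the component of $B[i,j]$ that contains $e$. We call $e$ its *corner*. Blocks and the next lemma appear, in hypergraph language, in Capelli's work on model counting [14, Sec. 3.1].

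**Lemma 2** *If row $i$ and column $j$ are connected in $B[i,j]$, then $(i,j)\in E$.*

*Proof.* Take a shortest path $i=v_1,\dots,v_{2s}=j$ in $B[i,j]$ and suppose $s\ge2$. Then $v_1>v_3$ and $v_{2s-2}<v_{2s}$. So some $t$ has $v_t>v_{t+2}$ and $v_{t+1}<v_{t+3}$. By (4), $v_t$ is adjacent to $v_{t+3}$, which shortens the path. ∎

Associate three *tiles* with each entry $e=(i,j)$:

$$\begin{aligned}X(e)&:=\{(i',j')\in E:\ i'\le i,\ j'\le j,\text{ and }(i,j')\in E\text{ or }(i',j)\in E\},\\
Y(e)&:=\{(i,j')\in E:j'\le j\},\qquad Z(e):=\{(i',j)\in E:i'\le i\}.\end{aligned}\tag{5}$$

They stand for three decisions within $B(e)$: activate $e$, silence transmitter $i$, or silence receiver $j$.

Each tile is the set of edges of $B(e)$ that meet a vertex set $W$. For $Y(e)$, this set is row $i$ alone, and for $Z(e)$ it is column $j$ alone. For $X(e)$, it consists of all neighbors in $B(e)$ of row $i$ or column $j$. The key property is that every decision leaves blocks behind.

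**Lemma 3** *Every component of $B$ is a block. For each of the three tiles at $e$, every component of $B(e)-W$ that has an edge is a block.*

*Proof.* Let $K$ be a component of either kind, with largest row $a$ and largest column $b$. By Lemma 2, $g=(a,b)$ is an entry, and $K\subseteq B(g)$. If $K$ is a component of $B$, equality follows at once.

In the second case, let $e=(i,j)$. The block $B(g)$ is a connected subgraph of $B[i,j]$ that meets $B(e)$, so it lies in $B(e)$. Suppose $K\ne B(g)$. Then some vertex $v$ of $B(g)$ is outside $K$ and adjacent to $K$, which forces $v\in W$.

By symmetry assume that $v$ is a row. Since $v<a\le i$, the tile must be $X(e)$, and $(v,j)\in E$. Row $a$ is now connected to column $j$ in $B[a,j]$, through $B(g)$ and $v$. Lemma 2 gives $(a,j)\in E$. Hence $a\in W$, contradicting $a\in K$. ∎

Consider the following *backward scan*. Visit the entries in reverse row-major order. Whenever the current entry $e$ is not yet covered, place one of the tiles $X(e)$, $Y(e)$, $Z(e)$. Let $M$ be the set of entries at which an $X$ tile is placed.

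**Lemma 4** *Whatever choices are made, the placed tiles partition $E$ and $M$ is conflict-free. Every conflict-free set arises as $M$ for suitable choices. Apart from making the choices, the scan takes $O(m)$ time.*

*Proof.* We maintain the invariant that the uncovered entries are the edges of an induced subgraph of $B$ whose nontrivial components are blocks. It holds initially by Lemma 3.

When a tile is placed at $e$, this entry is the last uncovered one, so it is the corner of its component. The tile therefore contains only uncovered entries, and Lemma 3 preserves the invariant. If the tile is $X(e)$, each remaining entry lies in another component of the induced subgraph or in $B(e)\setminus X(e)$. Neither kind conflicts with $e$.

Given a conflict-free set $M^*$, choose $X(e)$ if $e\in M^*$. This tile contains no other member of $M^*$. If $e\notin M^*$, then $M^*$ cannot meet both $Y(e)$ and $Z(e)$, because the two members would conflict through $e$. Choose a tile that misses $M^*$. No member of $M^*$ is covered before its visit, so $M=M^*$.

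Finally, for $e=(i,j)$ we have

$$X(e)\setminus e=\bigcup_{g\in Y(e)\setminus e}Z(g)\ \cup\bigcup_{g\in Z(e)\setminus e}Y(g),\tag{6}$$

and each entry occurs at most twice on the right. With sorted row and column lists, any tile can thus be marked in time proportional to its size. The placed tiles are disjoint, so the total is $O(m)$. ∎

### 3.2. Optimality of the relaxation

Give each tile a nonnegative variable, and require every entry to be covered once:

$$\sum_{e:\,g\in X(e)}x_e+\sum_{e:\,g\in Y(e)}y_e+\sum_{e:\,g\in Z(e)}z_e=1\quad\text{for all }g\in E,\qquad\mathbf x,\mathbf y,\mathbf z\ge\mathbf 0.\tag{7}$$

**Theorem 1** *For a Γ-free matrix, the projection of (7) onto $\mathbf x$ is the convex hull of the indicator vectors of conflict-free sets. From any solution of (7), one can sample in $O(m)$ operations a conflict-free set $M$ with $\Pr(e\in M)=x_e$ for every $e$.*

*Proof.* By Lemma 4, every conflict-free set extends to a binary solution of (7).

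Conversely, take any solution and let $s_e:=x_e+y_e+z_e$. Run the scan, choosing the three tiles with probabilities $x_e/s_e$, $y_e/s_e$, $z_e/s_e$, and arbitrarily if $s_e=0$. We show by induction along the scan that each tile is placed with probability equal to its variable.

Fix an entry $g$. Every tile that contains $g$ and has another corner is decided before $g$ is visited. At most one such tile is placed, by Lemma 4. By induction and (7), their probabilities sum to $1-s_g$. So $g$ is uncovered at its visit with probability $s_g$, which proves the claim at $g$. Hence $\mathbf x$ is the mean indicator vector of $M$. ∎

Sampling from the top down is the usual way to obtain a polytope from a dynamic program [15]. What makes (7) small is Lemma 3, which leaves only one subproblem per entry.

**Theorem 2** *Let $\mathcal G$ be strongly chordal, under the assumptions of Section 2.1. For every tone and fading state, replace $\boldsymbol\alpha^f(\mathbf h)\in\mathcal S$ in (2) by a copy of (7), with $x_{ij}=\alpha_{ij}^f(\mathbf h)$ on links and $x_{ii}=0$. The optimal value remains $P$. If $C$ is concave, the resulting problem is convex in the variables $q_{ij}^f:=\alpha_{ij}^fp_{ij}^f$.*

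*Proof.* Setting $x_{ii}=0$ selects the face of the polytope in Theorem 1 whose vertices are the schedules. Lemma 1(i) gives the value. As in [1], the substitution makes the power constraints linear, including $0\le q\le p_{\max}\alpha$. Each rate becomes the concave perspective $\alpha C(hq/\alpha)$, taken as zero at $\alpha=0$. ∎

It is noted in [1] that recovering binary indicators from a relaxed solution may be expensive and may lose utility. Here one randomized scan per tone does so in linear time, and it preserves every average rate and power.

## 4. OPTIMAL FREQUENCY ALLOCATION IN NEAR-LINEAR TIME

Given Lagrange multipliers and a fading state, the power allocation layer of [1, (30)] produces a weight for each link and tone. The frequency allocation layer [1, (31)] then needs a schedule of maximum weight on each tone. We solve this problem for arbitrary real weights $w_e$ on a Γ-free matrix. Additions, subtractions and comparisons count as unit operations.

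### 4.1. Greedy prices

The dual of maximizing $\sum_ew_ex_e$ over (7) has one unrestricted price $d_e$ per entry. It requires

$$d(X(e))\ge w_e,\qquad d(Y(e))\ge0,\qquad d(Z(e))\ge0.\tag{8}$$

Visit the entries in row-major order and give each the least price that (8) allows:

$$d_e:=\max\big\{w_e-d(X(e)\setminus e),\ -d(Y(e)\setminus e),\ -d(Z(e)\setminus e)\big\}.\tag{9}$$

Every conflict-free set extends to a tiling. Summing (8) over its tiles shows that its weight is at most $d(E)$. On the other hand, (9) makes one inequality in (8) tight at every entry. A backward scan that always places a tight tile therefore returns a set of weight $d(E)$. We have proved the following.

**Proposition 2** *The maximum weight of a conflict-free set is $d(E)$. Given the prices (9), an optimal set can be found in $O(m)$ operations.*

This two-pass scheme resembles the greedy method for covering problems with a Γ-free constraint matrix [16]. Here, however, the constraint matrix is the $m\times3m$ matrix of (7), which may have order $m^2$ nonzero elements. We must evaluate (9) without writing it down.

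### 4.2. Computing the prices

The sums over $Y(e)$ and $Z(e)$ are running sums along rows and columns. For $e=(i,j)$, inclusion–exclusion gives [cf. (6)]

$$d(X(e)\setminus e)=\sum_{g\in Y(e)\setminus e}d(Z(g))+\sum_{g\in Z(e)\setminus e}d(Y(g))-Q(i,j),\tag{10}$$

where $Q(i,j)$ is the total price of the entries $(i',j')$ that satisfy

$$i'<i,\qquad j'<j,\qquad(i,j')\in E,\qquad(i',j)\in E.\tag{11}$$

The first two terms of (10) are again running sums. Only $Q$ is difficult.

We use a short description of each row by column labels that rarely change. Chakraborty and Jo [17] construct such labels deterministically. The following variant uses random priorities, in the manner of [18]. Write $H_m:=\sum_{s\le m}1/s$.

**Lemma 5** *In expected $O(m)$ time one can assign a label to every entry, with the following properties. Let $\kappa_t(j)$ be the label of the last entry of column $j$ in rows up to $t$, or $j$ itself if there is none.*

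*(i) We have $(i,j)\in E$ if and only if some entry $(i,j')$ with $j'\le j$ has label $\kappa_i(j)$.*

*(ii) Equal labels are consecutive along each row and column. If $\nu_i$ and $\nu'_j$ count the labels in row $i$ and column $j$, then $\sum_{(i,j)\in E}(\nu_i+\nu'_j)\le4mH_m$.*

*Proof.* For $e=(i,j)$, let $K(e)$ be the union of $\{j\}$ and the sets $K$ of the preceding entries in its row and in its column, where these exist. By induction, the columns in $K(e)$ lie in $B(e)$. Rank the columns by a uniformly random permutation, and label $e$ with the column of least rank in $K(e)$. Each label is a minimum of at most three known values, so the sets $K(e)$ need not be stored.

In (i), necessity follows by taking $j'=j$. Conversely, let $v$ be the common label. Both row $i$ and column $j$ are connected to column $v$ in $B[i,j]$, so Lemma 2 applies.

Along a row or column the sets $K(e)$ increase, so a replaced label never returns. List the columns in order of first appearance in these sets. Every label is a record minimum of this list, and the expected number of records is at most $H_m$. The sum in (ii) thus has mean at most $2mH_m$. Redraw the permutation until the stated bound holds. This takes at most two draws in expectation. ∎

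**Theorem 3** *Let $B$ be a chordal bipartite graph with $m\ge2$ edges and no isolated vertices. After a preprocessing of expected time $O(m\log^2m)$ that does not depend on the weights, a maximum-weight induced matching for any weights can be found deterministically in $O(m\log^2m)$ operations.*

*Proof.* Find a Γ-free order. By Proposition 2 and (10), it suffices to supply $Q(i,j)$ when the forward pass reaches $(i,j)$.

*Step 1: splitting the entries.* For an entry $g$, let $\gamma(g)$ count the later entries in its row, and let $\rho(g)$ count the later entries in its column. Call $g$ *tall* if $\gamma(g)\le\rho(g)$, and *wide* otherwise. Write $Q=Q^{\rm t}+Q^{\rm w}$ according to the type of $(i',j')$ in (11). We treat $Q^{\rm t}$ first.

Along a column, $\rho$ decreases, while $\gamma$ is nondecreasing by (4). The tall entries thus form an initial segment of each column. If column $j'$ has any, let $\theta(j')$ be the row of the last one. Call $j'$ a *client* of column $j$ if $j'<j$ and $(\theta(j'),j)\in E$.

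Column $j'$ is a client of exactly $\gamma(\theta(j'),j')$ columns. By tallness, this is less than the number of entries in column $j'$. There are therefore at most $m$ client pairs.

*Step 2: a formula for $Q^{\rm t}$.* For a client pair, let $\tau=\tau(j',j)$ be the first row with entries in both columns, so that $\tau\le\theta=\theta(j')$. By (4), an entry $(i',j')$ has $(i',j)\in E$ exactly when $i'\ge\tau$. Binary search finds $\tau$ in $O(\log^2m)$ time. Also by (4), a column that is not a client of $j$ contributes no tall entry to (11).

Let $D(t,j')$ be the total price of the tall entries of column $j'$ in rows before $t$. Then

$$Q^{\rm t}(i,j)=\sum_{\substack{j'\text{ client of }j\\(i,j')\in E}}\big[D(i,j')-D(\tau(j',j),j')\big].\tag{12}$$

If $(i,j')$ is tall and $j'<j$, then $j'$ is automatically a client of $j$, since $(i,j)\in E$ and $i\le\theta$. If $j'$ is a client and $(i,j')$ is wide, then $D(i,j')=D(\theta+1,j')$. Define the *value* of client $j'$ at time $i$ by

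$$u_i(j',j):=\begin{cases}0,&i<\tau,\\-D(\tau,j'),&\tau\le i\le\theta,\\D(\theta+1,j')-D(\tau,j'),&i>\theta.\end{cases}\tag{13}$$

Equation (12) becomes

$$Q^{\rm t}(i,j)=\sum_{\substack{j'<j\\(i,j')\text{ tall}}}D(i,j')+\sum_{\substack{j'\text{ client of }j\\(i,j')\in E}}u_i(j',j).\tag{14}$$

The first term is a running sum along row $i$. In the second, each client changes its value at most twice as $i$ increases.

*Step 3: summing over clients.* For each column $j$, keep its clients in a balanced search tree with subtree sums. At time $i$, client $j'$ has value $u_i(j',j)$ and key $(\kappa_i(j'),j')$, with keys ordered lexicographically.

By Lemma 5(i), the clients with $(i,j')\in E$ form $\nu_i$ disjoint key intervals. There is one for each label $v$ in row $i$. It consists of the keys $(v,j')$ with $j'$ at or after the first column labeled $v$ in that row. The second term of (14) thus costs $\nu_i$ range sums.

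In each tree, client $j'$ needs one insertion, at most $\nu'_{j'}$ key changes and at most two value changes. The times of these events do not depend on the weights, so they can be listed and sorted in advance. On reaching $(i,j)$, we first apply to tree $j$ its pending events up to time $i$. By (13), they use only prices in rows before $i$ and columns before $j$. The required sums $D$ have already been stored.

Column $j'$ belongs to fewer trees than it has entries. By Lemma 5(ii), the total number of events and range sums is therefore $O(m\log m)$. Each costs $O(\log m)$, and sorting the events fits within the same bound.

*Step 4: wide entries.* Condition (4) is invariant under transposition. Wide entries form an initial segment of each row and satisfy $\rho<\gamma$. Steps 1–3 therefore apply to $Q^{\rm w}$ with rows and columns exchanged. Both computations require only that each entry be processed after all other entries with no larger row and no larger column. They can run together in the row-major pass. ∎

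For a strongly chordal network, give the diagonal entries weight $-1$, so that no optimal set uses them. Given the link weights, Theorem 3 solves the frequency allocation problem of [1] in $O(|\mathcal F|(J+L)\log^2J)$ operations per fading state. This is within a factor $O(\log^2J)$ of the cost of reading the network and its weights.

## 5. THE ROLE OF STRONG CHORDALITY

One might try instead to repair **A** by adding rows of the same kind. Call a sequence of distinct links a *chain* if each link jams all later ones. Every set in (1) is a chain: list its links in $\mathrm{Out}(k)$ first. Define

$$\Pi_{\rm ch}:=\{\boldsymbol\alpha\ge\mathbf 0:\ \alpha(S)\le1\text{ for every chain }S\}.\tag{15}$$

**Theorem 4** *The relaxation $\Pi_{\rm ch}$ is exact if and only if $\mathcal G$ is strongly chordal.*

*Proof.* Sufficiency combines known results. The conflict graph of the edges of a chordal bipartite graph is weakly chordal [3], and hence perfect [19]. So is its induced subgraph on the links. The convex hull of $\mathcal S$ is then described by nonnegativity and clique inequalities [20]. It remains to see that every clique can be ordered as a chain, which is a version of a result in [21].

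Within a clique, draw an arc from $e$ to a different link $g$ when $e$ does not jam $g$. There are no directed 2-cycles. A shortest directed cycle would therefore be chordless and have length at least three. Its transmitters and receivers would span a square submatrix of $E$ with exactly one zero in each row and column. Such a submatrix contains a chordless 6-cycle of $B$, which is impossible. So the digraph is acyclic, and a reverse topological order is a chain.

For necessity, we find links $S$ and an integer $\omega$ such that each chain contains at most $\omega$ links of $S$, while $\sigma(S)<|S|/\omega$. Lemma 1(ii) then applies to the vector equal to $1/\omega$ on $S$ and zero elsewhere.

Suppose $\mathcal G$ has a chordless cycle $1,\dots,r$ with $r\ge4$, and put $g_t:=(t,t+1)$. Among these links, $g_t$ jams exactly $g_{t-1}$ and $g_{t-2}$.

- If $3\nmid r$, take all $r$ links and $\omega=3$. Then $\sigma(S)\le\lfloor r/3\rfloor<r/3$.
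- If $r=3s$, take $2s-1$ links whose cyclic gaps are $2,2,2$, followed by $s-2$ copies of $1,2$. Each jams only its predecessor in $S$. We can take $\omega=2$, and $\sigma(S)\le s-1$.

Otherwise $\mathcal G$ has an induced sun. Arrange the $2r$ links $(v_t,u_t)$, $(v_t,u_{t+1})$ in their cyclic order. Two of them conflict exactly when their cyclic distance is at most two.

- If $r$ is odd, take the links $(v_t,u_t)$. Each jams only the next one.
- If $r$ is even, take $r+1$ links with gaps $1,2,1,2,2,\dots,2$. Their conflict graph is a chordless cycle of length at least five.

In both cases the conflicts form an odd cycle and no chain contains three links of $S$. Hence $\omega=2$ works. ∎

Even where (15) is exact, the auxiliary variables in (7) are needed for a short description. Take a clique of terminals $u_t,u'_t$ and independent terminals $v_t,v'_t$, for $1\le t\le r$. Join $v_t$ to $u_t$ and $v'_t$ to $u'_t$, and join both to all clique terminals of larger index. This graph is chordal. It has no sun, because no three of the independent terminals have pairwise incomparable neighborhoods.

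The links $(v_t,u_t)$ and $(v'_t,u'_t)$ do not conflict, but any two such links with different indices do. The conflict graph thus has at least $2^r=2^{J/4}$ maximal cliques. Each defines a facet of the convex hull of $\mathcal S$ [22].

Tractability also fails if suns are allowed. Given any graph $H$, create a clique of terminals $u_a$ and independent terminals $v_a$, indexed by the vertices of $H$. Join $v_a$ to $u_b$ when $a=b$ or $ab$ is an edge of $H$. This network is chordal, and the links $(v_a,u_a)$ have conflict graph $H$. By (3) with $\epsilon=1/(3L)$, computing $P$ to within $1/4$ determines the independence number of $H$. Problem (2) is therefore NP-hard on chordal networks, even with independent, continuously distributed gains.

## 6. CONCLUSIONS

We considered three questions about FDMA with atomless fading: i) when the relaxation of [1] is exact, ii) what can replace it, and iii) how fast the frequency allocation layer can be solved. The answer to (i) is unions of stars. For strongly chordal networks, the tiling equations answer (ii) with linearly many variables and constraints, and their dual answers (iii) in near-linear time per tone. As in [1], the convex problem has variables for every fading state. We have not bounded the cost of evaluating its expectations or of finding optimal multipliers.

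## 7. REFERENCES

[1] A. Ribeiro and G. B. Giannakis, "Optimal FDMA over wireless fading mobile ad-hoc networks," *Proc. IEEE ICASSP*, 2008.

[2] K. Jain, J. Padhye, V. N. Padmanabhan, and L. Qiu, "Impact of interference on multi-hop wireless network performance," *Proc. ACM MobiCom*, 2003.

[3] K. Cameron, R. Sritharan, and Y. Tang, "Finding a maximum induced matching in weakly chordal graphs," *Discrete Math.*, vol. 266, pp. 133–142, 2003.

[4] X. Yi, H. Sun, S. A. Jafar, and D. Gesbert, "TDMA is optimal for all-unicast DoF region of TIM if and only if topology is chordal bipartite," arXiv:1501.07870.

[5] J. Spinrad and R. Sritharan, "Algorithms for weakly triangulated graphs," *Discrete Appl. Math.*, vol. 59, 1995.

[6] R. Hayward, J. Spinrad, and R. Sritharan, "Improved algorithms for weakly chordal graphs," *ACM Trans. Algorithms*, vol. 3, 2007.

[7] A. Takaoka, S. Tayu, and S. Ueno, "Dominating sets and induced matchings in orthogonal ray graphs," *IEICE Trans. Inf. Syst.*, vol. E97-D, no. 12, 2014.

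[8] B. Klemz and G. Rote, "Linear-time algorithms for maximum-weight induced matchings and minimum chain covers in convex bipartite graphs," *Algorithmica*, vol. 84, pp. 1064–1080, 2022.

[9] A. Dvoretzky, A. Wald, and J. Wolfowitz, "Relations among certain ranges of vector measures," *Pacific J. Math.*, vol. 1, 1951.

[10] A. Schrijver, *Combinatorial Optimization: Polyhedra and Efficiency*, Springer, 2003.

[11] M. Farber, "Characterizations of strongly chordal graphs," *Discrete Math.*, vol. 43, pp. 173–189, 1983.

[12] A. Lubiw, "Doubly lexical orderings of matrices," *SIAM J. Comput.*, vol. 16, 1987.

[13] R. Paige and R. E. Tarjan, "Three partition refinement algorithms," *SIAM J. Comput.*, vol. 16, pp. 973–989, 1987.

[14] F. Capelli, "Understanding the complexity of #SAT using knowledge compilation," arXiv:1701.01461, 2017.

[15] R. K. Martin, R. L. Rardin, and B. A. Campbell, "Polyhedral characterization of discrete dynamic programming," *Oper. Res.*, vol. 38, 1990.

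[16] A. J. Hoffman, A. W. J. Kolen, and M. Sakarovitch, "Totally-balanced and greedy matrices," *SIAM J. Algebraic Discrete Methods*, vol. 6, 1985.

[17] S. Chakraborty and S. Jo, "Optimal labeling schemes for Γ-free matrices," arXiv:2610.29184, 2026.

[18] E. Cohen, "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. Syst. Sci.*, vol. 55, 1997.

[19] R. Hayward, "Weakly triangulated graphs," *J. Combin. Theory Ser. B*, vol. 39, pp. 200–208, 1985.

[20] V. Chvátal, "On certain polytopes associated with graphs," *J. Combin. Theory Ser. B*, vol. 18, 1975.

[21] A. Abueida, A. Busch, and R. Sritharan, "A min–max property of chordal bipartite graphs with applications," *Graphs Combin.*, vol. 26, pp. 301–313, 2010.

[22] M. W. Padberg, "On the facial structure of set packing polyhedra," *Math. Program.*, vol. 5, 1973.
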